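# A short proof of the Mazur–Hall theorem on facets of the integer capacity-cover polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mazur and Hall proved that a nontrivial facet of the integer knapsack-cover polyhedron can be augmented to a facet of the integer capacity-cover polyhedron, provided the augmented inequality has a positive constant term. We give a short, self-contained proof that adds the dimension of a projection of the face to the dimension of one fiber. The same count proves their theorem on adding customers. It also shows that, with at least two customers, the augmented inequality represents a facet exactly when the smallest capacity is less than the number of customers. Finally, it certifies a facet outside their proposed complete description, in an instance with 36 customers and three capacities.

## 1 Introduction

Fix positive integers $C_1\le\dots\le C_t$. For a positive integer $m$, the *integer capacity-cover (ICC) polyhedron* $P_{CC}(m)$ is the convex hull of

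$$Q_{CC}(m):=\Big\{(x,y)\in\{0,1\}^m\times\mathbb Z_+^t:\ \sum_{i=1}^m x_i\le\sum_{k=1}^t C_ky_k\Big\}.$$

Here $x$ selects customers of unit demand, and $y_k$ counts installed modules of capacity $C_k$. If every customer must be served, what remains is the *integer knapsack-cover (IKC) polyhedron* $P_{KC}(m)$, the convex hull of

$$Q_{KC}(m):=\Big\{y\in\mathbb Z_+^t:\ \sum_{k=1}^t C_ky_k\ge m\Big\}.$$

Mazur and Hall [6] turn a nontrivial facet-representing inequality $\sum_k\alpha_ky_k\ge\beta$ of $P_{KC}(m)$ into the *augmented knapsack-cover (AKC) inequality*

$$\sum_{i=1}^m x_i\le m+\rho^*\Big(\sum_{k=1}^t\alpha_ky_k-\beta\Big),$$

where $\rho^*$ is the largest multiplier that preserves validity. Their main theorem [6, Theorem 3] says that this represents a facet of $P_{CC}(m)$ when $m\ge2$ and $m>\rho^*\beta$. Its companion [6, Theorem 4] says that a facet-representing AKC inequality, other than the capacity constraint itself, remains so when customers are added. We prove both in full, as Theorems 1 and 2.

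The idea is to project the face onto the $x$-variables. The fiber over the all-ones vector contains the knapsack facet, of dimension $t-1$. By symmetry among the customers, the image has dimension $m$. The sum $m+t-1$ is the dimension of a facet.

### 1.1 Overview and placement

The only earlier proof we know is that of [6]. It takes an unknown equation satisfied by the face and recovers its coefficients in stages. An exchange argument equalizes the coefficients of $x$. Next, $t+1$ affinely independent points are chosen to build a nonsingular linear system for the other coefficients, and the expected solution is verified. To add customers, the argument is run again with a further step.

The tight points we use, and the exchange of two customers, come from that proof. The saving is that we introduce no unknown equation, select no independent points, and solve no system. The knapsack facet enters only through its dimension, and each theorem is one application of rank–nullity. No result of [6] is assumed.

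The linear algebra is classical. Balas and Oosten [1] study the dimension of projected polyhedra in general, and counts with a projection and its kernel are used to lift facets of other polytopes in [3, Section 7] and [10, Section 3.1]. The AKC inequality can also be read as a lifting, in which the $x_i$ are released from the value 1 with a common coefficient. In this respect it is close to the simultaneous lifting of Zemel [12] and of Easton and Hooker [4].

For facets of the IKC polyhedron, see Pochet and Wolsey [7] on divisible capacities and Yaman [11] on the general case. Chen, Chen, Yang and Dai [2] give an exact separation algorithm for the version of the ICC polyhedron with arbitrary demands.

Sections 2 and 3 contain the preliminaries. The two theorems are proved in Section 4.3. Section 4.4, on which they do not depend, gives two further uses of the count.

### 1.2 Some notation

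We write $|x|=\sum_i x_i$, $Cy=\sum_kC_ky_k$ and $\alpha y=\sum_k\alpha_ky_k$. The unit vectors are $\mathbf e_i$, the all-ones vector is $\mathbf 1$, and $[n]=\{1,\dots,n\}$. The dimension of a nonempty set is that of the linear space spanned by differences of its points. A point is *tight* for an inequality if it satisfies it with equality.

We use two textbook facts [8, 9]. A face of $\operatorname{conv}(Q)$ is the convex hull of the points of $Q$ on it. A facet of a full-dimensional polyhedron determines its inequality up to a positive multiple.

## 2 The integer knapsack-cover polyhedron

A valid inequality for $P_{KC}(m)$ is *nontrivial* if it does not follow from $y\ge0$.

**Proposition 1** *We have $\dim P_{KC}(m)=t$. Every nontrivial valid inequality $\alpha y\ge\beta$ has $\beta>0$ and $\alpha_k>0$ for all $k$.*

**Proof.** The set $Q_{KC}(m)$ is nonempty and closed under adding unit vectors. This gives the dimension, and also $\alpha\ge0$. Nontriviality then forces $\beta>0$. Since $m\mathbf e_k\in Q_{KC}(m)$, we get $m\alpha_k\ge\beta>0$. ■

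## 3 The integer capacity-cover polyhedron

### 3.1 Dimension

The set $Q_{CC}(m)$ contains $(0,m\mathbf e_1)$ and its translates by all $m+t$ unit vectors, so $\dim P_{CC}(m)=m+t$. A valid inequality with a nonzero coefficient vector therefore represents a facet as soon as its face has dimension at least $m+t-1$.

### 3.2 Shadows and fibers

For $F\subseteq\mathbb R^p\times\mathbb R^q$, the *shadow* of $F$ is its projection $X$ onto $\mathbb R^p$. The *fiber* over $u\in X$ is $F_u:=\{v:(u,v)\in F\}$.

**Lemma 1** *For every $u\in X$, we have $\dim F\ge\dim X+\dim F_u$.*

**Proof.** Restrict the projection to the space spanned by differences of points of $F$. Its image is spanned by the differences of points of $X$. Its kernel contains $(0,v-v')$ for all $v,v'\in F_u$. Now apply rank–nullity. ■

## 4 Augmented knapsack-cover inequalities

### 4.1 A motivating example

Take $C=(4,8,12)$ and $m=6$, as in [6]. The knapsack facet $y_1+2y_2+2y_3\ge2$ has $\rho^*=2$ and gives

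$$|x|\le2+2y_1+4y_2+4y_3.$$

With $x=\mathbf 1$, the choices $y=(2,0,0)$, $(0,1,0)$ and $(0,0,1)$ are tight, so the fiber over $\mathbf 1$ contains a triangle. With $y=(1,0,0)$, any choice of four customers is tight. These choices of $x$, together with $\mathbf 1$, affinely span $\mathbb R^6$. The face thus has dimension at least $6+2=8$, and it is a facet.

### 4.2 Validity

Let $\alpha y\ge\beta$ be a nontrivial valid inequality for $P_{KC}(m)$, and put

$$\rho^*:=\min\left\{\frac{m-|x|}{\beta-\alpha y}:\ (x,y)\in Q_{CC}(m),\ \alpha y<\beta\right\}.\tag{1}$$

**Proposition 2** *The minimum (1) is attained and positive, and*

$$|x|\le m+\rho^*(\alpha y-\beta)\tag{2}$$

*is valid for $P_{CC}(m)$.*

**Proof.** By Proposition 1, the points in (1) form a finite set containing the origin. Each has $|x|<m$, since otherwise $y\in Q_{KC}(m)$ and $\alpha y\ge\beta$. So the minimum is attained and positive. At these points, (2) holds by the definition of $\rho^*$. At all other points of $Q_{CC}(m)$, its right side is at least $m$. ■

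### 4.3 Facets

**Theorem 1** (Mazur and Hall [6, Theorem 3]) *Let $m\ge2$, and let $\alpha y\ge\beta$ represent a nontrivial facet of $P_{KC}(m)$. If $m>\rho^*\beta$, then (2) represents a facet of $P_{CC}(m)$.*

**Proof.** Let $F$ be the face represented by (2), and let $X$ be its shadow on the $x$-variables. Since $\{\mathbf 1\}\times P_{KC}(m)\subseteq P_{CC}(m)$, the fiber $F_{\mathbf 1}$ contains the knapsack facet, which has dimension $t-1$.

A minimizer $(\bar x,\bar y)$ in (1) lies in $F$, and

$$0<m-\rho^*\beta\le m+\rho^*(\alpha\bar y-\beta)=|\bar x|<m.$$

So $\bar x$ has both a zero and a one. By symmetry, $X$ contains every permutation of $\bar x$, and hence every $\mathbf e_i-\mathbf e_j$ is a difference of two points of $X$. These vectors span the hyperplane $|x|=0$, while the further difference $\mathbf 1-\bar x$ lies outside it. Thus $\dim X=m$, and Lemma 1 gives $\dim F\ge m+t-1$. ■

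The second theorem holds for any facet other than the capacity constraint, so we state it in that form.

**Theorem 2** (cf. [6, Theorem 4]) *Suppose an inequality represents a facet of $P_{CC}(m)$ and is not a positive multiple of $|x|\le Cy$. Let $m'>m$. Then the same inequality, written on any $m$ of the $m'$ customers, represents a facet of $P_{CC}(m')$.*

**Proof.** Deleting the extra customers maps $Q_{CC}(m')$ into $Q_{CC}(m)$, so the inequality stays valid. Let $F$ be the given facet and $F'$ the new face, and project $F'$ onto the $m'-m$ extra variables. The fiber over $0$ contains $F$.

By hypothesis, $F$ does not lie in the hyperplane $|x|=Cy$, so it contains a point of $Q_{CC}(m)$ with $|x|+1\le Cy$. This point can serve any one extra customer and remain tight. The shadow therefore contains $0$ and all unit vectors. Lemma 1 gives $\dim F'\ge(m'-m)+(m+t-1)=m'+t-1$. ■

In particular, let (2) represent a facet and differ from $|x|\le Cy$. Both conditions hold under the hypotheses of Theorem 1, where the constant term is positive. Then

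$$\sum_{i\in I}x_i\le|I|+\rho^*(\alpha y-\beta)$$

represents a facet of $P_{CC}(m')$ for every $m'>m$ and every $I\subseteq[m']$ with $|I|=m$. This completes the proofs of both theorems of [6].

### 4.4 Two further uses of the count

Mazur and Hall treat the boundary case $m=\rho^*\beta$ through their coefficient reduction (CR) inequalities

$$\sum_{i\in I}x_i\le\sum_{k=1}^t\min\{C_k,|I|\}\,y_k,$$

whose facet conditions are proved in [5]. The argument above yields a single criterion that covers all cases.

**Proposition 3** *Let $m\ge2$, and let $\alpha y\ge\beta$ represent a nontrivial facet of $P_{KC}(m)$. Then (2) represents a facet of $P_{CC}(m)$ if and only if $C_1<m$.*

**Proof.** Suppose $C_1<m$. Validity at the origin gives $m\ge\rho^*\beta$, so by Theorem 1 we may assume $m=\rho^*\beta$. Then (2) is homogeneous. Since $\beta>0$, the knapsack facet does not lie in the hyperplane $y_1=0$, so it contains some $y\in Q_{KC}(m)$ with $y_1\ge1$.

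Let $\bar x\in\{0,1\}^m$ have exactly $C_1$ ones. The points $(\bar x,\mathbf e_1)$ and $(\mathbf 1-\bar x,\,y-\mathbf e_1)$ lie in $Q_{CC}(m)$, and their sum $(\mathbf 1,y)$ is tight. By homogeneity and validity, both are tight. So the shadow contains a binary vector with both a zero and a one, and the proof of Theorem 1 finishes as before.

Now suppose $C_1\ge m$, and let $(x,y)\in Q_{CC}(m)$ be tight. If $y=0$, then $x=0$. If $y\ne0$, then $y\in Q_{KC}(m)$, so $\alpha y\ge\beta$ and tightness forces $x=\mathbf 1$. The face therefore lies in a second hyperplane, $x_1=x_2$, and is not a facet. ■

Mazur and Hall ask whether the CR and AKC facets, with the bounds on the variables, describe the ICC polyhedron completely [6, Section 5]. In each of those inequalities, all nonzero coefficients of $x$ are equal. The next facet therefore shows that the answer is no.

**Proposition 4** *For $C=(9,12,19)$, the inequality*

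$$\sum_{i=1}^4x_i+2\sum_{i=5}^{36}x_i\le32+9y_1+12y_2+18y_3\tag{3}$$

*represents a facet of $P_{CC}(36)$.*

**Proof.** Let $(x,y)\in Q_{CC}(36)$ and put $w=9y_1+12y_2+18y_3$, so that $|x|\le w+y_3$. The left side of (3) is at most $\min\{68,\ 32+|x|,\ 2|x|\}$. The first bound proves (3) when $w\ge36$, and the second proves it when $y_3=0$. Otherwise $y_3=1$ and $w\in\{18,27,30\}$, so $2|x|\le2w+2\le32+w$. Thus (3) is valid.

Project its face onto the $x$-variables. The fiber over $\mathbf 1$ contains $(4,0,0)$, $(0,3,0)$ and $(0,0,2)$, so its dimension is at least 2. Let $u=\mathbf e_5+\dots+\mathbf e_{36}$. The shadow contains

- $u+\mathbf e_i$ for $i\le4$, using $y=(1,2,0)$; and
- $u-\mathbf e_j$ for $j\ge5$, using $y=(0,1,1)$.

These 36 points affinely span the hyperplane $\sum_{i\le4}x_i+\sum_{j\ge5}(1-x_j)=1$, which does not contain $\mathbf 1$. So the shadow has dimension 36, and by Lemma 1 the face has dimension at least 38. ■

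## 5 Conclusions

In Theorem 1, the knapsack facet supplies $t-1$ dimensions as a fiber, and the symmetry of the customers supplies the other $m$ as a shadow. Theorem 2 is the same count with the extra customers as the shadow.

The count does not require equal coefficients on the customers, and Proposition 4 shows that a complete description must in general allow unequal ones. That example has three capacity types. We leave open whether the description proposed in [6] is complete when there are only two.
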